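# Convergence Rates and Minimax Lower Bounds for Matching Quantiles Estimation

Claude

*Autonomous unpublished manuscript*

Matching quantiles estimation (MQE) fits a linear combination of $p$ covariates to a target distribution, over all or part of the quantile range and with an optional LASSO penalty. It is known to be consistent for fixed $p$, bounded covariates and smooth densities. We derive finite-sample bounds for iid data under a nondegeneracy condition and moments of order $q>4$, with no densities required. For fixed $p$ and a criterion that grows quadratically away from its minimizers, MQE converges at the rate $n^{-(q-1)/(2q)}$. This rate is minimax optimal for unpenalized matching of the whole distribution with $p\ge2$. It becomes $n^{-1/2}$ if the quantiles are Lipschitz in the coefficients, as they are for bounded or elliptical covariates. For fixed $p$, quadratic growth holds for almost every vector of positive LASSO weights. For sub-Gaussian data with Lipschitz quantiles and small $p/n$, unpenalized MQE is minimax optimal jointly in $n$, $p\ge 2$ and a small growth constant. Limit distributions are obtained for fixed $p$ under further regularity conditions.

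KEY WORDS: High dimension; LASSO; Minimax rate; Representative portfolio; Sample quantile; Wasserstein distance.

## 1. INTRODUCTION

To backtest a model of counterparty credit risk, a bank may replace a large portfolio by a small one whose value has nearly the same distribution. Sgouropoulos, Yao, and Yastremiz (2015), hereafter SYY, introduced matching quantiles estimation (MQE) to choose the weights. Their main result, Theorem 2, states that the minimized sample criterion converges to the population minimum, and that the estimator approaches the set of population minimizers. It assumes a fixed number $p$ of bounded covariates, and smooth densities bounded away from zero on the matched range. It gives no rate. Yet their application has $p=146$ and $n=700$, and their simulations show overfitting at $p=200$ and $n=300$.

We replace that theorem by finite-sample bounds under weaker assumptions, and we give lower bounds that hold for all estimators. The main step is to bound the Lipschitz constant of the difference between the sample and population criteria. Suppose that the population criterion grows quadratically away from its minimizers. A uniform bound of order $(p/n)^{1/2}$ on the difference then gives only $(p/n)^{1/4}$ for the estimator. The Lipschitz bound gives the optimal order $(p/n)^{1/2}$, for sub-Gaussian data whose quantiles are Lipschitz in the coefficients. If only $q>4$ moments are assumed, the rate for fixed $p$ is $n^{-(q-1)/(2q)}$, and we show that in general this loss cannot be avoided.

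Qin and Wu (2020) extended the consistency of MQE to other loss functions. Zhang et al. (2026) derive rates for quantile matching in transfer learning; the current version of their paper treats bounded variables and a conditional criterion based on a scoring rule. Bernton et al. (2019) give limit theory for minimum Wasserstein estimators with a fixed number of parameters. Manole, Balakrishnan, and Wasserman (2022) study trimmed Wasserstein distances between projections. Xi and Niles-Weed (2022) and Hundrieser et al. (2023) prove central limit theorems uniformly over projections of compactly supported laws.

The work closest to ours in technique is Bartl and Mendelson (2022). For isotropic covariates with $q>4$ moments, they bound the $L_2$ distance between sample and population quantile functions, uniformly over directions, by the sharp order $(p/n)^{1/4}$ plus a covariance term. We borrow their use of scale-sensitive Vapnik–Chervonenkis (VC) bounds, and of the sample covariance to control extreme observations. Uniform convergence of gradients is a known tool for smooth losses (Mei, Bai, and Montanari 2018). Le (2026) proves convergence of empirical subgradients for transport objectives, and Díaz et al. (2026) bound such subgradients uniformly for a different objective, defined on orthogonal frames. To our knowledge the Lipschitz bound below and the resulting minimax rates for MQE are new.

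Section 2 defines the estimator. Sections 3 and 4 give upper bounds for the criterion and for the estimator. Section 5 gives lower bounds and Section 6 gives limit distributions. The longer proofs are in three appendices.

## 2. METHODOLOGY

Let $Y_1,\dots,Y_n$ be iid copies of $Y$, and $X_1,\dots,X_n$ iid copies of $X\in\mathbb R^p$. For the upper bounds the two samples may depend on each other in any way. For a random variable $\xi$, let $Q_\xi(u)=\inf\{x:F_\xi(x)\ge u\}$, and let $F_{n,\xi}$ and $Q_{n,\xi}$ be the sample versions. We write $Q_\beta$ for $Q_{\beta'X}$.

Fix $0\le\alpha_1<\alpha_2\le1$. Put $I=(\alpha_1,\alpha_2)$, $n_i=[n\alpha_i]$ and $I_n=(n_1/n,n_2/n]$. Define

$$\ell(\beta)=\int_I(Q_Y-Q_\beta)^2,\qquad 
\ell_n(\beta)=\int_{I_n}(Q_{n,Y}-Q_{n,\beta})^2=\frac1n\sum_{j=n_1+1}^{n_2}\{Y_{(j)}-(\beta'X)_{(j)}\}^2 .$$

For weights $\lambda_j\ge0$, let

$$S(\beta)=\ell(\beta)+\sum_j\lambda_j|\beta_j|,\qquad S_n(\beta)=\ell_n(\beta)+\sum_j\lambda_j|\beta_j|,\qquad D_n=S_n-S .$$

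SYY use equal weights. We put $\lambda=\min_j\lambda_j$.

The MQE $\widehat\beta$ is any global minimizer of $S_n$. The set of minimizers of $S$ is $\mathcal B_0$, and $\beta_0$ denotes one of them. We write $d(\beta,\mathcal B_0)$ for the Euclidean distance to $\mathcal B_0$, and $\widetilde\beta$ for a point of $\mathcal B_0$ nearest to $\widehat\beta$. We often use the inequality

$$\int_0^1(Q_\xi-Q_\zeta)^2\le E(\xi-\zeta)^2 ;\tag{2.1}$$

see Section 8 of Bickel and Freedman (1981).

## 3. CONVERGENCE OF THE CRITERION

Fix $0<a<1/4$ and $K,\kappa>0$. Put $w(u)=\min(u,1-u)^{-a}$.

**Condition C.** For all $\beta$ and all $u\in(0,1)$,

(i) $|Q_Y(u)|\le Kw(u)$ and $|Q_\beta(u)|\le K\|\beta\|w(u)$;

(ii) $\int_IQ_\beta^2\ge\kappa\|\beta\|^2$.

The next condition is assumed only where stated.

**Condition L.** For all $\beta,\gamma$ and $u$, $\;|Q_\beta(u)-Q_\gamma(u)|\le K\|\beta-\gamma\|w(u)$.

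*Remark 1.*

(i) By Markov's inequality, C(i) holds with $a=1/q$ if $q>4$, $E|Y|^q\le K^q$, and $E|v'X|^q\le K^q$ for all unit vectors $v$. When $I=(0,1)$, C(ii) says that the eigenvalues of $E(XX')$ are at least $\kappa$. Atoms and gaps in the support are allowed.

(ii) Condition L holds if $\|X\|\le K$. It also follows from C(i) when $X=\mu+AZ$ with $Z$ spherically symmetric, because then $Q_\beta=\beta'\mu+\|A'\beta\|Q_{Z_1}$. This covers normal covariates, and multivariate $t$ covariates with more than four degrees of freedom.

(iii) The assumption of SYY, called Condition B there, implies that $X$ is bounded and has a density, and that $Q_Y$ is bounded on $I$. The density gives C(ii), by compactness of the unit sphere. Truncating $Y$ at a large constant leaves $S$ unchanged, and almost surely leaves $S_n$ unchanged for all large $n$. After this truncation Conditions C and L hold.

For $1\le s\le p$ and $t\ge1$, define

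$$\epsilon=\Big\{\frac{s\log(ep/s)+t}{n}\Big\}^{1/2},\qquad \eta=\sup_\xi\Big|\frac1n\sum_{j=1}^n\xi_j^2-E\xi^2\Big| .$$

The supremum is over $\xi=Y$ and $\xi=v'X$, where $v$ is a unit vector with at most $s$ nonzero entries. Put

$$\bar\epsilon=\begin{cases}\epsilon&\text{under Condition L},\\ \epsilon^{1-a}&\text{otherwise},\end{cases}
\qquad \delta=\epsilon+\eta,\qquad \Delta=\bar\epsilon+\eta .$$

In Theorems 1 and 2 the positive constants $c,C,C_0$ depend only on $a,K,\kappa$.

**Theorem 1.** Let Condition C(i) hold and $\epsilon\le c$. With probability at least $1-e^{-t}$, for all $\beta,\gamma$ supported on a common set of $s$ coordinates,

$$|D_n(\beta)|\le C\delta(1+\|\beta\|)^2,\tag{3.1}$$

$$|D_n(\beta)-D_n(\gamma)|\le C\Delta(1+\|\beta\|+\|\gamma\|)\,\|\beta-\gamma\| .\tag{3.2}$$

The proof is in Appendix I. The bound (3.1) adapts the approach of Bartl and Mendelson (2022); the main new step is (3.2).

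*Remark 2.* For fixed $p$, C(i) gives finite fourth moments, so $\eta=O_P(n^{-1/2})$. Call the data sub-Gaussian if $E\exp(\xi^2/K^2)\le2$ for $\xi=Y$ and for every unit projection of $X$. In that case, if $\epsilon\le1$, we have $\eta\le C\epsilon$ with probability at least $1-Ce^{-t}$. This follows from Remark 5.40 of Vershynin (2012) and a union bound over supports.

## 4. CONVERGENCE RATES OF THE ESTIMATION

Under Condition C,

$$\ell(\beta)\ge\kappa\|\beta\|^2/2-C,\tag{4.1}$$

so $\mathcal B_0$ is nonempty and compact. We say that $S$ has quadratic growth with constant $\rho>0$ if

$$S(\beta)-S(\beta_0)\ge\rho\,d(\beta,\mathcal B_0)^2\quad\text{for all }\beta.\tag{4.2}$$

This does not require a unique minimizer. By (4.1) and continuity, if (4.2) holds near $\mathcal B_0$ then it holds everywhere with a smaller $\rho$.

**Theorem 2.** Let Condition C hold. Take $s=\min(p,\lceil C_0/\lambda^2\rceil)$, with $s=p$ if $\lambda=0$. With probability at least $1-e^{-t}$, the following is true whenever $\delta\le c$. The MQE exists, and every choice of it satisfies

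$$|S_n(\widehat\beta)-S(\beta_0)|\le C\delta,\qquad S(\widehat\beta)-S(\beta_0)\le C\min\{\delta,\ \Delta\, d(\widehat\beta,\mathcal B_0)\}.\tag{4.3}$$

If (4.2) also holds, then

$$d(\widehat\beta,\mathcal B_0)\le C\min(1,\Delta/\rho),\qquad S(\widehat\beta)-S(\beta_0)\le C\min(\delta,\Delta^2/\rho).\tag{4.4}$$

*Proof.* We work on the event of Theorem 1, with $\delta\le c\le1$.

Suppose first that $s<p$. Then $\lambda>0$, so $S_n$ has minimizers. We show that they are sparse. Suppose that a minimizer $\beta$ has at least $k$ nonzero entries, where $k\le s$. Let $\sigma$ contain the signs of $k$ of them and be zero elsewhere. Moving to $\beta-h\sigma$, for small $h>0$, lowers the penalty by at least $h\lambda k$. By (2.1) and $\eta\le1$, it changes $\ell_n^{1/2}$ by at most $Ch\sqrt k$. Also $\ell_n(\beta)\le S_n(0)\le C$. Letting $h\downarrow0$ gives $\lambda k\le C\sqrt k$.

For large $C_0$ this forces $k\le s/3$. Hence every minimizer of $S_n$ has at most $s/3$ nonzero entries, and the same argument applies to $S$. Thus Theorem 1 applies to the pair $\widehat\beta,\widetilde\beta$, as it trivially does when $s=p$.

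By (4.1) and (3.1), $\ell_n(\beta)\ge\kappa\|\beta\|^2/4-C$ for every $\beta$ with at most $s$ nonzero entries. This gives existence when $s=p$. Comparison with $\beta=0$ gives $\|\widehat\beta\|+\|\widetilde\beta\|\le C$ in both cases. Finally, $S_n(\widehat\beta)\le S_n(\widetilde\beta)$ and $S(\widehat\beta)\ge S(\widetilde\beta)$ imply

$$D_n(\widehat\beta)\le S_n(\widehat\beta)-S(\beta_0)\le D_n(\widetilde\beta),\qquad S(\widehat\beta)-S(\beta_0)\le D_n(\widetilde\beta)-D_n(\widehat\beta).$$

Theorem 1 now gives (4.3). Combining (4.3) with (4.2) gives (4.4). □

The last step is a standard perturbation argument (Bonnans and Shapiro 2000). The next result shows that (4.2) is typical. It uses the familiar idea that a generic linear perturbation produces quadratic growth; see, for example, Drusvyatskiy, Ioffe, and Lewis (2016).

**Proposition 1.** Fix $p$ and a law satisfying Condition C. For Lebesgue-almost every $(\lambda_1,\dots,\lambda_p)\in(0,\infty)^p$, the set $\mathcal B_0$ is finite and (4.2) holds for some $\rho>0$.

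*Proof.* The minimum of $S$ is a finite concave function of the weights. By Alexandrov's theorem (Evans and Gariepy 1992, Section 6.4), it has a second-order expansion at almost every point. Fix such a point, let $g$ be the gradient there, and write $|\beta|=(|\beta_1|,\dots,|\beta_p|)'$. For some $B>0$, all small $h\in\mathbb R^p$ and all $\beta$,

$$S(\beta)+h'|\beta|\ge S(\beta_0)+g'h-B\|h\|^2 .$$

Restrict $\beta$ to a ball with $\mathcal B_0$ in its interior. Take $h=2\rho(g-|\beta|)$ with $\rho\le1/(4B)$ small. Then

$$S(\beta)-S(\beta_0)\ge\rho\,\big\|g-|\beta|\big\|^2 .$$

So $|\beta_0|=g$ for every minimizer, and $\mathcal B_0$ is finite. For $\beta$ near $\beta_0$ the right side equals $\rho\|\beta-\beta_0\|^2$. □

**Corollary 1.** Fix $p$, the weights, and a law satisfying Condition C. Then $S_n(\widehat\beta)\to S(\beta_0)$ and $d(\widehat\beta,\mathcal B_0)\to0$ almost surely, and $S_n(\widehat\beta)-S(\beta_0)=O_P(n^{-1/2})$. Furthermore:

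(i) Under (4.2), $d(\widehat\beta,\mathcal B_0)=O_P(n^{-(1-a)/2})$.

(ii) Under Condition L, $S(\widehat\beta)-S(\beta_0)=o_P(n^{-1/2})$.

(iii) Under both, $d(\widehat\beta,\mathcal B_0)=O_P(n^{-1/2})$ and $S(\widehat\beta)-S(\beta_0)=O_P(n^{-1})$.

*Proof.* The strong law gives $\eta\to0$ almost surely. Take $t=2\log n$ in (4.3) and apply the Borel–Cantelli lemma. Then $S_n(\widehat\beta)$ and $S(\widehat\beta)$ both tend to $S(\beta_0)$, and (4.1) with continuity gives $d(\widehat\beta,\mathcal B_0)\to0$. The rates follow from Theorem 2 with $t$ fixed and large, together with Remark 2. □

*Remark 3.*

(i) By Remark 1(iii), Corollary 1 contains Theorem 2 of SYY. Under their assumptions alone, MQE is root-$n$ consistent for almost every vector of positive weights. The exceptional set may include equal weights, but an independent, absolutely continuous perturbation of the weights avoids it almost surely.

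(ii) For sub-Gaussian data with $K$ and $\kappa$ fixed, both errors in (4.3) tend to zero in probability if $p=o(n)$. With a fixed $\lambda>0$ and $\log p=o(n)$, they are $O_P[\{\log(ep)/n\}^{1/2}]$. No sparsity assumption is needed.

(iii) As in SYY, these results concern global minimizers. We do not claim that their iterative algorithm finds one.

## 5. LOWER BOUNDS

In this section the two samples are independent. Let $\mathcal G$ be the family

$$Y\sim N(\mu_Y,1),\qquad X\sim N(\mu,\mathrm{Id}_p),\qquad\|\mu\|\le1,$$

where $\mu_Y>0$ is a constant depending only on $I$, chosen in Appendix II. These laws are sub-Gaussian and satisfy Conditions C and L with constants free of $p$.

**Theorem 3.** Let $\check\beta$ be any estimator. In each case below there is a law of the stated kind under which the displayed event has probability at least $0.1$. In (i) and (ii), $c>0$ depends only on $I$.

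(i) Let all weights be zero, $2\le p\le n$ and $0<\rho\le c$. The law lies in $\mathcal G$ and satisfies (4.2), and the event is

$$d(\check\beta,\mathcal B_0)\ge c\min\Big(1,\frac1\rho\sqrt{\frac pn}\Big)\quad\text{and}\quad S(\check\beta)-S(\beta_0)\ge c\min\Big(\sqrt{\frac pn},\frac p{n\rho}\Big).$$

(ii) Let all weights equal $\lambda\in(0,c]$, and let $p\ge4$ and $\log p\le n$. The law lies in $\mathcal G$, and the event is

$$S(\check\beta)-S(\beta_0)\ge c\sqrt{(\log p)/n}.$$

(iii) Let all weights be zero and $I=(0,1)$. Fix $p\ge2$ and $q>4$, and let $n$ be large. The law satisfies $E|Y|^q\le K^q$, $E\|X\|^q\le K^q$, C(ii) and (4.2), and the event is

$$d(\check\beta,\mathcal B_0)\ge c\,n^{-(q-1)/(2q)} .$$

Here $K,\kappa,\rho,c$ depend only on $p$ and $q$.

The proof is in Appendix II.

*Remark 4.* For sub-Gaussian data under Condition L, part (i) matches both bounds in (4.4) up to constants whenever $p/n$ is small. It also shows that $p=o(n)$ is necessary for uniform consistency without a penalty. Part (ii) matches Remark 3(ii) for each small fixed $\lambda$. Part (iii) matches (4.4) with $a=1/q$, so no finite number of moments can replace Condition L in the uniform root-$n$ bound. We do not know whether Theorem 2 has the optimal dependence on $\lambda$ as $\lambda\to0$, or on $p$ when Condition L fails.

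## 6. LIMIT DISTRIBUTIONS

Now fix $p$, the law and the weights, and let the pairs $(Y_j,X_j)$ be iid. Write $\mathbb G_nf=n^{-1/2}\sum_j\{f(Y_j,X_j)-Ef\}$. For a function $g$ on $(0,1)$, define

$$\Psi(\xi,g)=\int_{Q_\xi(1/2)}^{\xi}g\{F_\xi(x)\}\,dx .$$

Put

$$\bar r_\beta=(Q_Y-Q_\beta)1_I,\qquad \phi_\beta=2\Psi(Y,\bar r_\beta)-2\Psi(\beta'X,\bar r_\beta).$$

The expansion of the estimator needs more smoothness than the limit of the minimized criterion.

**Condition R.** The set $\mathcal B_0$ is finite. For each $\beta_0\in\mathcal B_0$, with $\mathcal A=\{j:\beta_{0j}\ne0\text{ or }\lambda_j=0\}$, the following hold.

(i) The distribution function $F$ of $\beta_0'X$ is continuous. The gradient $\nabla_\beta Q_\beta(u)$ exists and is jointly continuous for $\beta$ near $\beta_0$ and $u\in(0,1)$.

(ii) The function $\ell$ is twice differentiable at $\beta_0$, the $\mathcal A\times\mathcal A$ block $W$ of its Hessian is positive definite, and $|\partial_j\ell(\beta_0)|<\lambda_j$ for $j\notin\mathcal A$.

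Under Condition R, let $\mathbf m(u)$ be the gradient in (i) at $\beta_0$, and let $U=F(\beta_0'X)$. Define

$$\psi=X\bar r_{\beta_0}(U)-\int_{1/2}^U\mathbf m\,d\bar r_{\beta_0}+\Psi(Y,\mathbf m1_I)-\Psi(\beta_0'X,\mathbf m1_I).$$

The Stieltjes integral includes the jumps of $\bar r_{\beta_0}$ at the ends of $I$.

**Theorem 4.** Let Conditions C and L hold. Suppose that $Q_Y$ and all $Q_\beta$ with $\beta\in\mathcal B_0$ are continuous at every point of $[\alpha_1,\alpha_2]\cap(0,1)$.

(i) There is a continuous centered Gaussian process $G$ on $\mathcal B_0$, with covariance $\mathrm{Cov}(\phi_\beta,\phi_\gamma)$, such that

$$\sqrt n\{S_n(\widehat\beta)-S(\beta_0)\}\to\min_{\beta\in\mathcal B_0}G(\beta)\quad\text{in distribution}.$$

If $G$ has a unique minimizer almost surely, then $\widehat\beta$ converges in distribution to that minimizer.

(ii) Let Condition R also hold, and fix $\beta_0\in\mathcal B_0$. On the event $\{\widetilde\beta=\beta_0\}$, we have $\widehat\beta_j=0$ for all $j\notin\mathcal A$ except with probability $o(1)$, and

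$$\sqrt n(\widehat\beta-\beta_0)_{\mathcal A}=2W^{-1}\mathbb G_n\psi_{\mathcal A}+o_P(1).$$

The proof is in Appendix III. Part (i) has the form found by Shapiro (1991) for minimized sample averages. For iid pairs it holds under the assumptions of SYY, since their density conditions give the required continuity. Its limit is zero when the match is perfect.

*Example 1.* In Example 1 of SYY, $Y=X+Z$ with $X$ and $Z$ independent $N(0,1)$. Their theorem does not cover this case, because $X$ is unbounded. Here $\mathcal B_0=\{\pm\sqrt2\}$, $W=2$ and $\psi=\pm(Y^2-2X^2)/\sqrt8$, which has variance 1. Hence $\sqrt n(|\widehat\beta|-\sqrt2)\to N(0,1)$. At $n=100$ the asymptotic variance is 0.01, close to the mean squared error 0.0109 that they report.

## APPENDIX I: PROOF OF THEOREM 1

Rescale $Y$ and $X$ so that $K=1$. Write $P$ and $P_n$ for the population and empirical measures. Throughout, $\xi$ is one of the variables in the definition of $\eta$. Condition C(i) gives, for $x>0$, any event $A$ and $k=1,2$,

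$$P(|\xi|>x)\le2x^{-1/a},\qquad E(|\xi|^k1_A)\le CP(A)^{1-ka}.\tag{A.1}$$

The first lemma is a density-free form of the sensitivity formula for quantiles of Gouriéroux, Laurent, and Scaillet (2000).

**Lemma A.1.** Let $X$ have any law with finite second moments. The map $h\mapsto Q_{\gamma+hv}\in L_2(0,1)$ is differentiable at almost every $h$. Let $m$ be its derivative at such a point, and put $\beta=\gamma+hv$. If an event $H$ satisfies $\{\beta'X<x\}\subset H\subset\{\beta'X\le x\}$ for some $x$, then

$$\int_0^{P(H)}m=E(v'X\,1_H).$$

*Proof.* By (2.1) the map is Lipschitz with values in a Hilbert space, so it is differentiable almost everywhere. For every real $k$,

$$\int_0^{P(H)}Q_{\beta+kv}\le E\{(\beta+kv)'X\,1_H\},$$

with equality at $k=0$. Both sides are differentiable at $k=0$, so their derivatives agree. □

Write $\beta'X=Q_\beta(U)$ with $U$ uniform, enlarging the probability space if necessary. Taking $H=\{U\le u\}$ shows that $m(u)=E(v'X\mid U=u)$. For a unit vector $v$, Jensen's inequality and (A.1) give

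$$\int_B|m|^k\le C|B|^{1-ka}\qquad(k=1,2)\tag{A.2}$$

for every Borel set $B$, where $|B|$ is its length. Under Condition L we also have $|m|\le w$ almost everywhere.

To break ties, attach independent uniform variables $V_j$ to the $X_j$. Consider the Boolean combinations of at most four half-spaces in $V$ and a given set of $s$ coordinates of $X$. They form a class of VC dimension at most $Cs$. Let $\mathcal C$ be the union of these classes over all sets of $s$ coordinates, together with the corresponding class for $Y$. Put

$$b=a+1/4,\qquad\nu=b-2a>0 .$$

Note that $b<1/2$.

**Lemma A.2.** Let $\tau=(C_1\epsilon)^{1/(1-b)}$ for a suitable constant $C_1\ge1$. On an event $\mathcal E$ of probability at least $1-e^{-t}$, the following hold. If $A\in\mathcal C$, $u\ge\tau$ and $\min(PA,P_nA)\le u$, then

$$\max(PA,P_nA)\le2u,\qquad|P_nA-PA|\le C\epsilon u^b.\tag{A.3}$$

Moreover,

$$T\equiv\tau^{1-2a}+\sup_\xi P_n(\xi^2-\tau^{-2a})_+\le C\delta .$$

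*Proof.* We use the following theorem of Li, Long, and Srinivasan (2001). Let a class have VC dimension at most $k$, and let $0<u\le1$, $0<\theta<1$ and $x>0$. If $nu\theta^2\ge C\{k\log(e/u)+x\}$, then with probability at least $1-e^{-x}$ every set in the class satisfies

$$|P_nA-PA|\le\theta(P_nA+PA+u).$$

Apply this to each class making up $\mathcal C$ and to each $u=2^{-i}\ge\tau$ with $i\ge0$. Take

$$x=s\log(ep/s)+t+i+2,\qquad\theta=(\tau/u)^{1-b}/18 .$$

The requirement holds for large $C_1$, because its left side is $(C_1/18)^2n\epsilon^22^{i(1-2b)}$ and its right side is at most $C(i+1)n\epsilon^2$. There are at most $2(ep/s)^s$ classes, so the total failure probability is at most $e^{-t}$.

Given $A$, use the smallest dyadic $u\ge\max(PA,\tau)$. This gives

$$|P_nA-PA|\le6\theta u\le\tfrac12\tau^{1-b}\max(PA,\tau)^b .$$

The right side is at most $\max(PA,\tau)/2$, and (A.3) follows.

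Put $x_0=\tau^{-a}$. By (A.1), (A.3) and $b>2a$,

$$|(P_n-P)\min(\xi^2,x_0^2)|\le C\epsilon\int_0^{x_0}x\min(1,x^{-b/a})\,dx\le C\epsilon .$$

Also $P(\xi^2-x_0^2)_+\le C\tau^{1-2a}\le C\tau^{1-b}\le C\epsilon$. Since $|(P_n-P)\xi^2|\le\eta$, the bound on $T$ follows. □

Note that $\tau\ge\epsilon^2\ge1/n$. Let $f$ be a step function that takes the values $\xi_1,\dots,\xi_n$, in any order, on the cells $((j-1)/n,j/n]$. Splitting at $|f|=\tau^{-a}$ gives

$$\int_Bf^2\le CT,\qquad\int_B|f|\le CT\tau^a\qquad\text{if }|B|\le4\tau.\tag{A.4}$$

Fix $\beta$ and a unit vector $v$ supported on a common set of $s$ coordinates. Order the points $(X_j,V_j)$ lexicographically by $(\beta'X_j,V_j)$. Let $H_j$ be the set of all points of the sample space that are no larger than the $j$th one in this order. It is built from three half-spaces, and $P_nH_j=j/n$.

Let $m_n$ be the step function whose value on the $j$th cell is $v'X$ at the $j$th point. By Lemma A.1 applied to $P_n$, it is the derivative of $Q_{n,\beta}$ in direction $v$ whenever that derivative exists. Put

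$$r=Q_Y-Q_\beta,\qquad r_n=Q_{n,Y}-Q_{n,\beta},\qquad\Lambda=1+\|\beta\| .$$

**Lemma A.3.** Let $u_0\le1/2$, and let $J$ be an interval contained in $(0,u_0]$ or in $[1-u_0,1)$. On $\mathcal E$,

$$\Big|\int_J(r_n^2-r^2)\Big|\le C\Lambda^2(\epsilon u_0^\nu+T).$$

If $Q_\beta$ has derivative $m$ in direction $v$, then also

$$\Big|\int_J(r_nm_n-rm)\Big|\le C\Lambda(\bar\epsilon u_0^\nu+T).$$

*Proof.* Changing the signs of $Y$ and $X$ reflects the quantile functions almost everywhere, and leaves $\mathcal C$ and $T$ unchanged. So we may assume $J\subset(0,u_0]$.

By C(i), (A.2), (A.4) and the Cauchy–Schwarz inequality, the part of $J$ below $4\tau$ contributes at most $C\Lambda^2T$ and $C\Lambda T$, respectively. Split the rest into the intervals $J_u=J\cap(u,2u]$, where $u=4\tau,8\tau,\dots$ and $u<u_0$.

Fix one such $u$. For $x=(u/8)^{-a}$, (A.1) gives $P(|\xi|>x)\le u/4$, and then (A.3) gives $P_n(|\xi|>x)\le u/2$. Hence

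$$|Q_\xi|+|Q_{n,\xi}|\le Cu^{-a}\quad\text{on }[u,1/2].\tag{A.5}$$

We also have

$$\int_B|m|\le C\bar\epsilon u^{b-a}\quad\text{if }B\subset[u/4,3/4]\text{ and }|B|\le C\epsilon u^b.\tag{A.6}$$

Under Condition L this follows from $|m|\le w$. Otherwise it follows from (A.2), since $b(1-a)\ge b-a$.

For integrable $g$ vanishing outside $J_u$, Fubini's theorem gives

$$\int(Q_{n,\xi}-Q_\xi)\,g=\int_{\mathbb R}\int_{F_{n,\xi}(x)}^{F_\xi(x)}g(z)\,dz\,dx.\tag{A.7}$$

The inner integral vanishes unless $|x|\le Cu^{-a}$ and $\min\{F_\xi(x),F_{n,\xi}(x)\}\le2u$. In that case its range has length at most $C\epsilon u^b$, by (A.3). Apply this to $\xi=Y$ and, if $\beta\ne0$, to $\xi=\beta'X/\|\beta\|$. With $g=(r_n+r)1_{J_u}$ and $g=m1_{J_u}$, (A.5) and (A.6) give

$$\Big|\int_{J_u}(r_n^2-r^2)\Big|\le C\Lambda^2\epsilon u^\nu,\qquad\Big|\int_{J_u}(r_n-r)m\Big|\le C\Lambda\bar\epsilon u^\nu.\tag{A.8}$$

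It remains to bound $\int_{J_u}r_n(m_n-m)$. Let $M(z)=\int_0^zm$ and $M_n(z)=\int_0^zm_n$. For $z$ in the closure of $J_u$, put $j=\lceil nz\rceil$. By Lemma A.1,

$$M_n(z)-M(z)=\{M_n(z)-M_n(j/n)\}+(P_n-P)(v'X\,1_{H_j})+\{M(PH_j)-M(z)\}.\tag{A.9}$$

We bound the absolute values of the three terms. The first is at most $CT\tau^a$, by (A.4).

For the third, note that $u\le P_nH_j\le3u$ and $1/n\le\tau\le C\epsilon u^b$. So (A.3) gives $u/4\le PH_j\le6u$ and $|PH_j-z|\le C\epsilon u^b$. In particular $PH_j\le3/4$ when $c$ is small. By (A.6) the third term is at most $C\bar\epsilon u^{b-a}$.

In the second term, truncating $v'X$ at $\pm\tau^{-a}$ costs at most $CT\tau^a$ under each of $P$ and $P_n$. The truncated part is an integral over $x$ of the deviations of the sets $H_j\cap\{\pm v'X>x\}$, which belong to $\mathcal C$. By (A.1) and (A.3) it is at most

$$C\epsilon\int_0^{\tau^{-a}}\min(u,x^{-1/a})^b\,dx\le C\epsilon u^{b-a}.$$

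Quantile functions are monotone. So by (A.5), the supremum of $|r_n|$ and the total variation of $r_n$ on $J_u$ are at most $C\Lambda u^{-a}$. Integration by parts gives

$$\Big|\int_{J_u}r_n(m_n-m)\Big|\le C\Lambda\{\bar\epsilon u^\nu+T(\tau/u)^a\}.$$

Sum this bound and (A.8) over $u$. The series are geometric, and the lemma follows. □

*Proof of Theorem 1.* Split $I$ at $1/2$ and apply Lemma A.3 to each part. The symmetric difference of $I$ and $I_n$ has length at most $2/n\le2\tau$, so (A.4) controls it. Since $T\le C\delta$, we obtain (3.1).

For $\beta\ne\gamma$, put $v=(\beta-\gamma)/\|\beta-\gamma\|$. By (2.1), $h\mapsto D_n(\gamma+hv)$ is locally Lipschitz. By Lemma A.1, for almost every $h$ its derivative is

$$-2\Big(\int_{I_n}r_nm_n-\int_Irm\Big),\tag{A.10}$$

evaluated at $\gamma+hv$. By Lemma A.3 and (A.4), this is at most $C\Delta(1+\|\gamma+hv\|)$ in absolute value. Integrating over $0\le h\le\|\beta-\gamma\|$ gives (3.2). □

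## APPENDIX II: PROOF OF THEOREM 3

We use the methods of Assouad, Fano and Le Cam; see Chapter 2 of Tsybakov (2009).

*The criterion in $\mathcal G$.* Let all weights equal $\lambda\ge0$. Write $\mu=k\theta$, with $k>0$ and $\|\theta\|=1$. Let $\Gamma$ be the Gram matrix of the functions $1$ and $\Phi^{-1}$ in $L_2(I)$, which is positive definite. Define

$$f(x,y)=(x-\mu_Y,\ y-1)\,\Gamma\,(x-\mu_Y,\ y-1)'+\lambda y .$$

Since $Q_\beta=\beta'\mu+\|\beta\|\Phi^{-1}$, we have $S(\beta)\ge f(\beta'\mu,\|\beta\|)$. Suppose that either $\lambda=0$ or $\theta$ is a coordinate vector. Then equality holds at multiples of $\theta$.

Let $y_*$ minimize $y\mapsto f(ky,y)$. The gradient of $f$ at $(ky_*,y_*)$ is orthogonal to $(k,1)$, so it equals $(-\omega,k\omega)$ for some $\omega$. At $k=\lambda=0$,

$$y_*=1+\mu_Y\Gamma_{12}/\Gamma_{22},\qquad\omega=2\mu_Y\det\Gamma/\Gamma_{22}.$$

Fix $\mu_Y>0$ so small that this $y_*$ lies in $(1/2,2)$. By continuity there is $c_1\in(0,1/2]$ such that, for $k,\lambda\le c_1$, we have $y_*\in(1/2,2)$ and $\omega\ge c$. Expanding the quadratic $f$ gives

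$$S(\beta)-S(y_*\theta)\ge\omega k(\|\beta\|-\beta'\theta)+c(\|\beta\|-y_*)^2\ge c_2k\|\beta-y_*\theta\|^2.\tag{A.11}$$

The last step uses $\|\beta-y_*\theta\|^2=(\|\beta\|-y_*)^2+2y_*(\|\beta\|-\beta'\theta)$. Thus $\mathcal B_0=\{y_*\theta\}$, and $y_*$ does not depend on $\theta$.

*Part (i).* For $\rho\le c_1c_2$, put

$$k=\max\big(\rho/c_2,\ c_1\sqrt{p/n}\big),\qquad h=\min\big\{1,\ k^{-1}\sqrt{(p-1)/n}\big\}.$$

By (A.11), (4.2) holds. Draw independent uniform signs $\sigma_1,\dots,\sigma_{p-1}$. Let $\theta_j=h\sigma_j/\sqrt{p-1}$ for $j<p$, and $\theta_p=\sqrt{1-h^2}$.

Only the $j$th covariate carries information on $\sigma_j$, and its mean is at most $n^{-1/2}$ in absolute value. Every guess of $\sigma_j$ is therefore wrong with probability at least $\Phi(-1)>0.15$. Guess $\sigma_j$ by the sign of $\check\beta_j$, counting zero as positive. The fraction of wrong guesses lies in $[0,1]$ and has mean above $0.15$. So it is at least $0.05$ with probability at least $0.1$, and the same is true for some fixed choice of the signs.

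On this event $\|\check\beta-y_*\theta\|^2\ge h^2/80$, and (A.11) gives $S(\check\beta)-S(\beta_0)\ge ckh^2$. Substituting $k$ and $h$ proves (i).

*Part (ii).* Let $\theta$ range over the coordinate vectors $e_1,\dots,e_p$, with $k=c_1\sqrt{(\log p)/n}$. The Kullback–Leibler divergence between any two of the sample laws is $nk^2\le(\log p)/4$. By Fano's inequality, every guess of $\theta$ has average error probability at least

$$1-\frac{(\log p)/4+\log2}{\log p}\ge\frac14 .$$

Hence, for some $\theta$, we have $\|\check\beta-y_*\theta\|\ge y_*/\sqrt2$ with probability at least $1/4$. Now apply (A.11).

*Part (iii).* Put $a=1/q$ and $h=n^{-1/2}/4$. Let $X=e_1$ with probability $1/2$, and $X=e_1/2+h^{-a}e_2$ with probability $h$. Spread the remaining probability equally over the points $\pm\sqrt{p-1}\,e_j$, $2\le j\le p$. For $\sigma\in\{0,1\}$, let $Y$ be Bernoulli with mean $1/2+\sigma h$.

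Then $E\|X\|^q$ is bounded and $E(XX')\to\mathrm{Id}_p/2$. So the moment conditions and C(ii) hold for large $n$.

Consider the ball $\|\beta-e_1\|\le h^a/8$. There, for large $n$, the value of $\beta'X$ at the rare point lies below its value at $e_1$ and above all its other values. Hence

$$S(\beta)=\tfrac12(1-\beta_1)^2+(\tfrac12-h)\sum_{j\ge2}\beta_j^2+h\big(\sigma-\tfrac12\beta_1-h^{-a}\beta_2\big)^2 .$$

The Hessian of this quadratic tends to the identity. Its gradient at $e_1$ is $-(2\sigma-1)(he_1/2+h^{1-a}e_2)$. Its minimizer is therefore

$$\beta^{(\sigma)}=e_1+(2\sigma-1)h^{1-a}\{e_2+o(1)\},$$

which lies in the ball. On the ball, $S(\beta)-S(\beta^{(\sigma)})\ge\|\beta-\beta^{(\sigma)}\|^2/4$.

To treat the outside of the ball, let $S^0$ be the criterion with the rare point removed and $h=0$. It equals $\|\beta-e_1\|^2/2$ near $e_1$ and satisfies (4.1). It vanishes only at $e_1$, because $\beta'X$ takes a negative value whenever $\beta_j\ne0$ for some $j\ge2$. So $S^0(\beta)\ge c\|\beta-e_1\|^2$ everywhere. Coupling the two models and using (2.1) gives

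$$|S(\beta)^{1/2}-S^0(\beta)^{1/2}|\le C(1+\|\beta\|)h^{1/2-a}.$$

Since $a<1/4$, the right side is $o(1)\|\beta-e_1\|$ uniformly outside the ball. Thus $S(\beta)\ge c\|\beta-e_1\|^2$ there. On the other hand, $S(\beta^{(\sigma)})\le S(e_1)=h/4=o(h^{2a})$ and $\|\beta^{(\sigma)}-e_1\|=o(h^a)$. Hence $\mathcal B_0=\{\beta^{(\sigma)}\}$, and (4.2) holds with $\rho$ free of $n$.

The two minimizers are at least $h^{1-a}$ apart. The divergence of the sample law for $\sigma=1$ from that for $\sigma=0$ is at most $4nh^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Under one of them, therefore, $\|\check\beta-\beta^{(\sigma)}\|\ge h^{1-a}/2$ with probability at least $1/4$. □

## APPENDIX III: PROOF OF THEOREM 4

We use the notation of Appendix I with $s=p$. We also use the following form of bounded convergence. If random functions on a bounded interval tend to zero in probability at almost every point, and their suprema in absolute value are $O_P(1)$, then their integrals are $o_P(1)$.

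**Lemma A.4.** For each $\beta_0\in\mathcal B_0$,

$$\sqrt nD_n(\beta_0)=\mathbb G_n\phi_{\beta_0}+o_P(1).\tag{A.12}$$

Under Condition R, for each unit vector $v$ and each nonrandom sequence $\beta_n\to\beta_0$,

$$\sqrt n\Big(\int_{I_n}r_nm_n-\int_Irm\Big)\Big|_{\beta=\beta_n}=\mathbb G_nv'\psi+o_P(1).\tag{A.13}$$

*Proof.* We first remove the tails. For fixed $t$, apply Markov's inequality with the envelope $\max(|Y|,\|X\|)$. This gives $T=O_P(\tau^{1-2a})=o_P(n^{-1/2})$, because $b>2a$. So by (A.4) we may replace $I_n$ by $I$.

Let $J=I\cap(u_0,1-u_0)$. By Lemma A.3, on $\mathcal E$ the set $I\setminus J$ contributes at most $Cu_0^\nu\sqrt{p+t}+o_P(1)$ to either left side. Now define $\phi_{\beta_0}$ and $\psi$ with $J$ in place of $I$. Write $Y=Q_Y(U_1)$ and $\beta_0'X=Q_{\beta_0}(U_2)$ with $U_1,U_2$ uniform. These functions are bounded by a multiple of $w(U_1)^2+w(U_2)^2+\|X\|^2$, which is square integrable. By dominated convergence they tend in $L_2$ to the original functions as $u_0\downarrow0$. Since $t$ is arbitrary, it suffices to prove both statements for $J$.

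Let $\xi_n=\xi=Y$, or let $\xi_n=\beta_n'X$ and $\xi=\beta_0'X$. The empirical law of $\xi_n$ converges weakly to the law of $\xi$ in probability, and $Q_\xi$ is continuous at each point of the closure $\bar J$. So $Q_{n,\xi_n}\to Q_\xi$ uniformly on $\bar J$ in probability. Suppose that $g_n\to g$ in the same sense, with $g$ continuous and nonrandom. We claim that

$$\sqrt n\int_J(Q_{n,\xi_n}-Q_{\xi_n})g_n=\mathbb G_n\Psi(\xi,g1_J)+o_P(1).\tag{A.14}$$

Apply the identity (A.7) to $g_n1_J$. For almost every $x$, $F_\xi$ is continuous at $x$ and $F_\xi(x)$ is not an endpoint of $J$. At such an $x$, the variance of $1\{\xi_n\le x\}-1\{\xi\le x\}$ tends to zero. So $\sqrt n$ times the inner integral equals

$$-(g1_J)\{F_\xi(x)\}\,\mathbb G_n1\{\xi\le x\}+o_P(1).$$

It is $O_P(1)$ uniformly in $x$, by (A.3). With probability tending to one it vanishes outside a fixed bounded interval. Integrating over $x$ proves (A.14).

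Taking $\beta_n=\beta_0$ and $g_n=r_n+r$ gives (A.12). Taking $g_n=m$, which tends to $m_0=v'\mathbf m$, shows that $\int_J(r_n-r)m$ produces the last two terms of $\psi$.

It remains to treat $\sqrt n\int_Jr_n(m_n-m)=\int_Jr_n\,dZ_n$, where $Z_n=\sqrt n(M_n-M)$. In (A.9), the first term is $o_P(n^{-1/2})$, and $PH_j-z=-(P_n-P)H_j+O(1/n)$. By the joint continuity in R(i), uniformly in $z\in\bar J$,

$$Z_n(z)=\mathbb G_n\big[\{v'X-m_0(z)\}1_{H_j}\big]+o_P(1).$$

The threshold of $H_j$ is $Q_{n,\beta_n}(z)$, which tends to $Q_{\beta_0}(z)$ uniformly. Since $F$ is continuous, $P(H_j\triangle\{U\le z\})\to0$ uniformly, in probability. The classes $\{1_A\}$ and $\{v'X1_A\}$, with $A\in\mathcal C$, are VC-subgraph classes with square-integrable envelopes. They are therefore Donsker (van der Vaart and Wellner 1996, Section 2.6). So we may replace $H_j$ by $\{U\le z\}$, and $Z_n$ is asymptotically equicontinuous.

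On $\bar J$, $r_n$ tends uniformly to $r_0=Q_Y-Q_{\beta_0}$ and has total variation $O_P(1)$. Approximate $Z_n$ uniformly by its linear interpolant on a fine fixed grid, and integrate the remainder by parts. This gives $\int_J(r_n-r_0)\,dZ_n=o_P(1)$. Finally,

$$\int_Jr_0\,dZ_n=-\int Z_n\,d(r_01_J)=\mathbb G_n\Big\{v'X\,(r_01_J)(U)-\int_{1/2}^Um_0\,d(r_01_J)\Big\}+o_P(1).$$

These are the first two terms of $\psi$. □

*Proof of Theorem 4.* By (3.2), $\sqrt nD_n$ has Lipschitz constant $O_P(1)$ on bounded sets. Together with (A.12) and the central limit theorem, this shows that $\sqrt nD_n$ converges weakly to $G$ in the space of continuous functions on $\mathcal B_0$. Since $\|\widehat\beta-\widetilde\beta\|\to0$,

$$\min_{\mathcal B_0}D_n\ge S_n(\widehat\beta)-S(\beta_0)\ge D_n(\widehat\beta)=D_n(\widetilde\beta)+o_P(n^{-1/2}).$$

The first claim of (i) follows by the continuous mapping theorem. The display also shows that $\widetilde\beta$ minimizes $\sqrt nD_n$ over $\mathcal B_0$ up to $o_P(1)$. The argmax theorem (van der Vaart and Wellner 1996, Theorem 3.2.2) then gives the second claim.

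For (ii), Taylor expansion and R(ii) give, for $\beta$ near $\beta_0$,

$$S(\beta)-S(\beta_0)\ge c\|\beta_{\mathcal A^c}\|+c\|(\beta-\beta_0)_{\mathcal A}\|^2 .$$

So (4.2) holds, and $\widehat\beta-\widetilde\beta=O_P(n^{-1/2})$ by Corollary 1.

Now work on the event $\{\widetilde\beta=\beta_0\}$. By R(i), Condition L and dominated convergence, $\ell$ is continuously differentiable near $\beta_0$. Setting $\widehat\beta_{\mathcal A^c}$ to zero therefore lowers $S$ by at least $c\|\widehat\beta_{\mathcal A^c}\|$. It changes $D_n$ by only $O_P(n^{-1/2})\|\widehat\beta_{\mathcal A^c}\|$. Hence $\widehat\beta_{\mathcal A^c}=0$ except with probability $o(1)$.

Fix $\zeta$ supported on $\mathcal A$. Integrate (A.10) along the segment from $\beta_0$ to $\beta_0+\zeta/\sqrt n$, and use (A.13) with bounded convergence. Adding the Taylor expansion of $S$ gives

$$n\{S_n(\beta_0+\zeta/\sqrt n)-S_n(\beta_0)\}=\tfrac12\zeta_{\mathcal A}'W\zeta_{\mathcal A}-2\zeta_{\mathcal A}'\mathbb G_n\psi_{\mathcal A}+o_P(1).$$

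By (3.2), this expansion is uniform over bounded $\zeta$. The left side is minimized at $\sqrt n(\widehat\beta-\beta_0)=O_P(1)$. The quadratic on the right is minimized at $2W^{-1}\mathbb G_n\psi_{\mathcal A}=O_P(1)$. Since $W$ is positive definite, the two minimizers differ by $o_P(1)$. □
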